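# Large-Scale Simultaneous Testing of Cross-Covariance Matrices under Sparse but Strong Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Phenome-wide association studies (PheWAS) test a fixed number of markers against $p$ correlated phenotypes. Cai, Cai, Liao and Liu proposed a truncated Benjamini–Hochberg procedure for this problem. They proved asymptotic control of the false discovery proportion (FDP) and false discovery rate (FDR) under a condition that trades the number of correlated pairs against the size of their correlations.

We show that the same procedure needs no such trade-off. Suppose a moment condition holds and $p$ is at most polynomial in the sample size. Both error rates are then controlled asymptotically if $O(p^{2-\delta})$ pairs of null scores have correlation above $(\log p)^{-1-\varepsilon}$ and $o(p\sqrt{\log p})$ pairs have correlation above some fixed $r<1$. Nothing is assumed about the number of signals or the spectrum of the joint correlation matrix, which may be singular. The conclusion can fail at correlation $1/\log p$, and also when $o(p\sqrt{\log p})$ is relaxed to $O(p\sqrt{\log p})$.

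We also find the sparsity exponent needed to attain the nominal level. Suppose the null correlations are at most $r$ and there are at least $\max(p^\theta,\log p)$ detectable signals. The FDP is then asymptotically exact if $O(p^{2-\kappa})$ pairs are correlated, with $\kappa>(1-\theta)r$. This exponent replaces $2(1-\theta)r/(1+r)$ and cannot be lowered.

**Keywords:** Correlation, false discovery proportion, false discovery rate, multiple responses, PheWAS, singular covariance.

## 1 Introduction

The procedure of Benjamini and Hochberg (1995) (B-H) is routinely applied to dependent test statistics. Under general dependence its FDR guarantee loses a logarithmic factor (Benjamini and Yekutieli, 2001), and even Gaussian dependence can push the FDR above the nominal level (Dobriban, 2026; Lei, 2026). An investigator who runs a single study usually wants more than an FDR bound: the realized FDP should be small with high probability. The standard proofs of such a statement bound the variance of the number of false rejections. They therefore permit fewer correlated pairs as the correlations become stronger.

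In this paper we show that this restriction is unnecessary for the cross-covariance testing procedure of Cai, Cai, Liao and Liu (2019), hereafter CCLL. We first describe the dependence that motivates the question, and then state the problem and our contribution.

### 1.1 Correlated Phenotypes in PheWAS

Phenotypes derived from medical records fall into large, overlapping groups of related diagnoses. Correlations inside a group can be substantial. Some phenotypes are aggregates of others, so their covariance matrix can be singular or nearly so. It is plausible that most pairs of phenotypes are nearly uncorrelated and that few are almost identical. It is harder to justify that the groups are small, or that each phenotype contains noise independent of all the others. We therefore seek a guarantee that uses only the first two properties.

### 1.2 Multiple Testing of Columns of Cross-Covariance Matrices

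Let $Y\in\mathbb R^d$ be the marker vector, with $d$ fixed, and let $X=(X_1,\dots,X_p)'$ be the phenotype vector. With $\sigma_i=\mathrm{Cov}(Y,X_i)$, the hypotheses are
$$H_{0i}:\sigma_i=0\quad\text{versus}\quad H_{1i}:\sigma_i\ne0,\qquad 1\le i\le p. \tag{1.1}$$

Suppose, for illustration, that each null score is correlated with about $p^{\rho}$ others and that these correlations are at most $r<1$. The theory of CCLL gives FDP control when $\rho<(1-r)/(1+r)$. In the same range it shows that the nominal level is attained once there are $\log p$ detectable signals. We show that these two conclusions have different ranges of validity.

* The FDP is controlled for **every** $\rho<1$ and $r<1$, with no condition on the eigenvalues of the joint correlation matrix.
* The nominal level is attained when $\rho<1-r$. It need not be attained when $\rho>1-r$.

Our results also raise the level below which correlations are ignored from $(\log p)^{-2-\varepsilon}$ to $(\log p)^{-1-\varepsilon}$, where the exponent $1$ is optimal. They hold for non-Gaussian data with $p\le n^\beta$, under fewer moments than in CCLL.

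### 1.3 Structure of the Paper

Section 2 recalls the procedure. Section 3 states the theorems and compares them with earlier work. Section 4 gives examples, Section 5 discusses what remains open, and Section 6 contains the proofs. Theorem and condition numbers attributed to CCLL refer to their preprint.

## 2 Methodology

The statistics and the procedure are those of CCLL. Let $(Y_k,X_k)$, $1\le k\le n$, be independent copies of $(Y,X)$. Put $\hat Z_{ki}=(Y_k-\bar Y)(X_{ki}-\bar X_i)$, and let $\hat\sigma_i$ and $\hat\Sigma_i$ be the sample mean and sample covariance matrix (with divisor $n$) of $\hat Z_{1i},\dots,\hat Z_{ni}$. The statistic for $H_{0i}$ is
$$T_i=n\hat\sigma_i'\hat\Sigma_i^{-1}\hat\sigma_i .$$
Write $L=\log p$, $G(t)=\mathbb P(\chi^2_d\ge t)$, $R(t)=\sum_{i\le p}I\{T_i\ge t\}$, and
$$a_p=2L+(d-1)\log L,\qquad b_p=2L+(d-3)\log L .$$
These levels satisfy $pG(a_p)\asymp L^{-1/2}$ and $pG(b_p)\asymp L^{1/2}$.

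**FDR control procedure.** Given $\alpha\in(0,1)$, let
$$\hat t=\inf\big\{0\le t\le b_p:\ pG(t)\le\alpha\max(R(t),1)\big\}, \tag{2.1}$$
with $\hat t=a_p$ if the set is empty. Reject $H_{0i}$ when $T_i\ge\hat t$.

Let $\mathcal H_0=\{i:\sigma_i=0\}$, $\pi_0=\mathrm{Card}(\mathcal H_0)/p$ and $V(t)=\sum_{i\in\mathcal H_0}I\{T_i\ge t\}$. Then $\mathrm{FDP}=V(\hat t)/\max(R(\hat t),1)$ and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$. If the set in (2.1) is nonempty, continuity of $G$ and monotonicity of $R$ force equality in its defining inequality at $\hat t$. In that case
$$\mathrm{FDP}=\alpha\,\frac{V(\hat t)}{pG(\hat t)}. \tag{2.2}$$

CCLL show that $V(t)/\{pG(t)\}$ is uniformly close to $\pi_0$. This is false under some of the dependence structures we allow. Error control, however, needs only an upper bound on the ratio, and we show that the upper bound survives.

## 3 Theoretical Results

All limits are taken as $(n,p)\to\infty$. Let $Z_i=(Y-\mathbb EY)(X_i-\mathbb EX_i)$ and $\Sigma_i=\mathrm{Cov}(Z_i)$, and define the score $\xi_i=\Sigma_i^{-1/2}(Z_i-\sigma_i)$. The largest canonical correlation of two scores is the spectral norm $\rho_{ij}=\|\mathbb E\xi_i\xi_j'\|$. If $Y$ is independent of $(X_i,X_j)$, then $\rho_{ij}=|\mathrm{corr}(X_i,X_j)|$. Put
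$$\mathcal B(r)=\{(i,j)\in\mathcal H_0^2:\ i\ne j,\ \rho_{ij}\ge r\},\qquad \mathcal D(\varepsilon)=\mathcal B(L^{-1-\varepsilon}).$$
We use the following conditions.

**(C0).** For some $\beta>0$ and $q>2\beta+2$, we have $p\le n^\beta$, and $\mathbb E\|Y-\mathbb EY\|^2$, $\max_i\mathbb E|X_i-\mathbb EX_i|^q$ and $\max_i\mathbb E\|Z_i\|^q$ are bounded. The eigenvalues of the $d\times d$ matrices $\Sigma_i$ are bounded away from zero.

**(D1).** $\mathrm{Card}\{\mathcal D(\varepsilon)\}=O(p^{2-\delta})$ for some $\varepsilon,\delta>0$.

**(D2).** $\mathrm{Card}\{\mathcal B(r)\}=o(p\sqrt{\log p})$ for some $r\in(0,1)$.

**Remark 1.** The dependence condition in Theorem 3.1 of CCLL is that, for some $\varepsilon,\delta>0$,
$$\sum_{(i,j)\in\mathcal B(L^{-2-\varepsilon})}p^{\frac{2\rho_{ij}}{1+\rho_{ij}}+\delta}=O(p^2L^{-2}). \tag{C1}$$
This clearly implies (D1). It also implies (D2), because it gives $\mathrm{Card}\{\mathcal B(r)\}=o(p)$ once $2r/(1+r)+\delta>1$.

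**Remark 2.** CCLL assume more than $8\beta+4$ moments of $Y$ and $X_i$. By the Cauchy–Schwarz inequality, more than $4\beta+4$ moments suffice for (C0). If $Y$ is bounded, more than $2\beta+2$ suffice.

### 3.1 FDR and FDP Control

Our main result makes no assumption on the number or size of the signals.

**Theorem 3.1.** *Suppose (C0), (D1) and (D2) hold. Then for every $\eta>0$,*
$$\mathbb P(\mathrm{FDP}\le\alpha\pi_0+\eta)\to1\qquad\text{and}\qquad\limsup\,(\mathrm{FDR}-\alpha\pi_0)\le0 .$$

We next ask when the level $\alpha\pi_0$ is attained. Let $m_1(c)=\mathrm{Card}\{i:\sigma_i'\Sigma_i^{-1}\sigma_i\ge cL/n\}$. Fix $\theta\in[0,1)$, write $\tau=1-\theta$, and suppose
$$m_1(c)\ge\max(p^\theta,\log p)\quad\text{for some }c>2\tau. \tag{3.1}$$

**(D3).** For some $r\in[0,1)$ and $\varepsilon,\delta>0$,
$$\mathrm{Card}\{\mathcal D(\varepsilon)\}=O(p^{2-\tau r-\delta})\qquad\text{and}\qquad\sum_{(i,j)\in\mathcal D(\varepsilon):\,\rho_{ij}>r}p^{\frac{2\tau\rho_{ij}}{1+\rho_{ij}}}=O(p^{2-\delta}).$$

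**Theorem 3.2.** *Suppose (C0), (3.1) and (D3) hold. Then $\mathrm{FDP}-\alpha\pi_0\to0$ in probability and $\mathrm{FDR}-\alpha\pi_0\to0$.*

The dependence conditions in Theorems 3.2 and 3.3 of CCLL imply (D3) with $r=0$. Their conclusions are stated as ratios, which is equivalent when $\pi_0$ is bounded away from zero. If all null correlations are at most $r$, the sum in (D3) is empty. The permitted number of correlated pairs then rises from $p^{2-2\tau r/(1+r)-\delta}$ to $p^{2-\tau r-\delta}$.

### 3.2 Sharpness of the Conditions

**Theorem 3.3.** *Fix $d\ge1$ and $\alpha\in(0,1)$. Each of the following occurs for a sequence of Gaussian models satisfying (C0), with $\pi_0\to1$.*

*(i) $\mathrm{Card}\{\mathcal D(\varepsilon)\}=O(p\sqrt{\log p})$ for every $\varepsilon>0$, and $\liminf\mathbb P(\mathrm{FDP}>x)>0$ for every $x<1$.*

*(ii) All null pairs have $\rho_{ij}=1/\log p$, and $\liminf\mathbb P(\mathrm{FDP}>x)>0$ for every $x<1$.*

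*(iii) Given $\theta\in[0,1)$, $r\in(0,1)$ and $0<\kappa<\tau r$, all null pairs have $\rho_{ij}\le r$, $\mathrm{Card}\{\mathcal D(\varepsilon)\}=O(p^{2-\kappa})$ for every $\varepsilon>0$, and (3.1) holds, but $\mathrm{FDP}\to0$ in probability.*

Thus the $o$ in (D2) cannot be replaced by $O$, and correlations of order $1/\log p$ cannot be ignored in (D1). The exponent $\tau r$ in (D3) cannot be lowered.

### 3.3 Relation with the Existing Results

Truncated thresholds and variance bounds of the type behind (C1) were developed by Liu (2013), Liu and Shao (2014) and Cai and Liu (2016). A variance bound cannot give our theorems, since under their conditions the variance of $V(t)/\{pG(t)\}$ may grow like a power of $p$.

Recent work bounds the error of the ordinary B-H procedure for exactly Gaussian scores. Wei (2026) proves $\mathbb P(\mathrm{FDP}\ge x)\le e\pi_0\alpha/x$ under arbitrary correlation, including for chi-squared statistics. This holds for every $p$, but it does not tend to zero at a fixed $\alpha$. Shang and Guo (2026) bound the FDR by a dimension-free multiple of $\alpha$ when correlations decay like $(\log|i-j|)^{-1-\varepsilon}$. Their correlation class satisfies (D1) and (D2). On that class, Theorem 3.1 shows that the truncated procedure asymptotically controls the FDP with no inflation factor.

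The absence of a spectral condition is the main difficulty in Theorem 3.1. A lower bound on the eigenvalues of the joint correlation matrix lets one split off independent noise from each score, as in Theorem 3.3 of Wei (2026). No such noise exists in a singular model. Lemma 6.6 obtains the required smoothing from pairwise correlations alone.

Several ingredients of the proofs have precedents.

* Lemma 6.3 uses size-bias coupling from Stein's method (Goldstein and Rinott, 1996).
* Lemma 6.4 was suggested by the anti-concentration results of Eldan and Lee (2018). The convexity of minus the logarithm of a $p$-value is also central in Wei (2026).
* Lemma 6.7 uses normal comparison in the manner of Li and Shao (2002). The passage from small sets to matrix powers that follows it is adapted from Arora, Barak and Steurer (2015).
* The Gaussian approximation follows the approach of Chernozhukov, Chetverikov and Kato (2013).
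* The example in Theorem 3.3(iii) is a version of the freezing transition of Derrida (1981).

## 4 Examples

In the following models the null phenotypes are standard normal, jointly Gaussian and independent of $Y$, and $\pi_0\to1$.

**Model 1.** The null phenotypes form independent blocks of size $p^\rho$, with correlation $r$ inside each block. For $\theta=0$ the guarantees are as follows.

| Guarantee | Range of $\rho$ | Range for $r=1/2$ |
|---|---|---|
| CCLL: control and exactness | $\rho<(1-r)/(1+r)$ | $\rho<1/3$ |
| Theorem 3.2: exactness | $\rho<1-r$ | $\rho<1/2$ |
| Theorem 3.1: control | $\rho<1$ | $\rho<1$ |

The same guarantees hold if each block has an arbitrary correlation matrix with off-diagonal entries in $[-r,r]$.

**Model 2.** The null phenotypes are $X_{kl}=(e_k+f_l)/\sqrt2$ for $1\le k,l\le m$, where $m\sim\sqrt p$ and the $e_k,f_l$ are independent standard normal. Their correlation matrix has rank $2m-1$, and each phenotype is an exact linear combination of three others. About $2p^{3/2}$ pairs have correlation $1/2$ and the rest are uncorrelated. Condition (C1) fails, while Theorem 3.1 applies.

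## 5 Discussion

Under (C0), (D1) and (D2), strong correlation can make the procedure conservative, but asymptotically it cannot make it liberal. The reason is that a large group of correlated but distinct scores is unlikely to produce exceedances comparable in number to $pG(t)$. With high probability it produces far fewer. On a rare event it may produce far more, which inflates the variance but does not affect the FDP in probability.

Some gaps remain. We do not know whether $O(p^{2-\delta})$ in (D1) can be replaced by $o(p^2)$, or how fast $r$ may approach one in (D2). We do not treat the boundary $\kappa=\tau r$, and we give no convergence rates. We also do not claim that (C0) is optimal. Marginal approximations for Hotelling's statistic are known under finite third moments (Jing et al., 2026; Liu et al., 2026), and it would be useful to combine them with the present arguments.

## 6 Proofs

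Constants $C,c>0$ may depend on fixed parameters, but not on $n$, $p$, the indices or the threshold. Inequalities are asserted for large $p$.

### 6.1 Proof of Theorems 3.1 and 3.2

Let $(\zeta_i)_{i\in\mathcal H_0}$ be centered and jointly Gaussian, with the same covariance as $(\xi_i)_{i\in\mathcal H_0}$. Write $\zeta_i=\Gamma_iW$ with $W$ standard Gaussian, so that $\Gamma_i\Gamma_i'=I_d$ and $\|\Gamma_i\Gamma_j'\|=\rho_{ij}$. Put $U_i=\|\zeta_i\|^2$.

Fix a smooth convex function $\vartheta$ with $\vartheta=0$ on $[0,\infty)$, $\vartheta>0$ on $(-\infty,0)$ and $\vartheta'=-1$ on $(-\infty,-1]$. For $b\ge2$ define
$$\varphi=e^{-b\vartheta},\quad G_b(t)=\mathbb E\varphi(\chi^2_d-t),\quad \mu=\mu(t)=pG_b(t),\quad M(t)=\frac1{\mu}\sum_{i\in\mathcal H_0}\varphi(U_i-t).$$
For $y\ge0$, the ratio $G(t-y)/G(t)$ is at most $Ce^y$, and it tends to one uniformly in $t$ as $y\to0$. Hence $G\le G_b\le CG$, and $\sup_tG_b(t)/G(t)\to1$ as $b\to\infty$.

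Given $t_*\le b_p$ and $\Delta\in(0,1/2)$, let $\mathcal T$ be the set of multiples of $\Delta$ in $[0,t_*+1]$. It has $O(L)$ points, and $\mu\ge c\sqrt L$ on it. The theorems follow from two lemmas, in which $b$ and $\Delta$ are fixed.

**Lemma 6.1.** *(i) Under (D1) and (D2), $\max_{t\in\mathcal T}(M(t)-\pi_0)_+\to0$ in probability.*

*(ii) Under (D3), if $t_*\le(2\tau+o(1))L$, then $\max_{t\in\mathcal T}|M(t)-\pi_0|\to0$ in probability.*

**Lemma 6.2.** *Assume (C0).*

*(i) Take $O(L)$ thresholds $t_k\in[0,3L]$, numbers $\mu_k>0$ and an interval $J\subset[0,1]$, all possibly depending on $p$. If*
$$\max_k\ \mathrm{dist}\Big(\mu_k^{-1}\sum_{i\in\mathcal H_0}\varphi(U_i-t_k),\,J\Big)\to0$$
*in probability, then the same holds with $T_i$ in place of $U_i$.*

*(ii) If (3.1) holds and $t_*\le(2\tau+o(1))L$, then $R(t_*)\ge(1-o_P(1))m_1(c)$.*

Convexity of $\vartheta$ gives $\varphi(y-\Delta)\le\varphi(y)\varphi(-\Delta)$ for $y<0$. Therefore, for all $y$,
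$$\varphi(y-\Delta)-\varphi(-\Delta)\varphi(y)\le I\{y\ge0\}\le\varphi(y). \tag{6.1}$$
Under the conditions of Theorem 3.1, apply Lemmas 6.1(i) and 6.2(i) with $t_*=b_p$ and $J=[0,\pi_0]$. Use (6.1) and the monotonicity of $V$ between grid points. Taking $\Delta$ small and then $b$ large gives
$$\sup_{0\le t\le b_p}\frac{V(t)}{pG(t)}\le\pi_0+o_P(1).$$
By (2.2), this bounds the FDP when the set in (2.1) is nonempty.

For the other case, note that $\mathbb E\sum_i\varphi(U_i-a_p)\le CpG(a_p)\to0$. Lemma 6.2(i) with $t_1=a_p$, $\mu_1=1$ and $J=\{0\}$ gives $\mathbb P(V(a_p)=0)\to1$. Since $\mathrm{FDP}\le1$, the FDR statement follows as well. This proves Theorem 3.1.

For Theorem 3.2, define $t_*$ by $pG(t_*)=\alpha\max(p^\theta,L)/2$. Then $t_*\le b_p$ and $t_*\sim2\tau L$. By Lemma 6.2(ii), $t_*$ belongs to the set in (2.1) with probability tending to one. Lemmas 6.1(ii) and 6.2(i) with $J=\{\pi_0\}$, together with both sides of (6.1), give
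$$\sup_{0\le t\le t_*}\Big|\frac{V(t)}{pG(t)}-\pi_0\Big|=o_P(1).$$
Now apply (2.2). ∎

### 6.2 A Size-Bias Inequality

In Sections 6.2–6.4 all indices lie in $\mathcal H_0$. Call $i$ and $j$ *neighbors*, written $i\sim j$, if $\rho_{ij}\ge L^{-1-\varepsilon}$. In particular $i\sim i$.

We may assume $\delta<1$, and we put $\kappa=\delta/2$. Deleting $O(p^{1-\kappa})$ indices changes $\pi_0$ by $o(1)$ and changes $\sum_{t\in\mathcal T}M(t)$ by a nonnegative quantity of mean $O(Lp^{-\kappa})$. Under (D1) or (D3), we may therefore assume that every index has at most $p^{1-\kappa}$ neighbors.

Define
$$h(t)=e^{t/2}(4d+t)^{1-d/2},\qquad w_j=h(U_j)/p,\qquad H_i=\sum_{j\sim i}w_j .$$
We have $h(t)G(t)\asymp1$ for $t\ge0$, so $pH_i$ is essentially the sum of the reciprocal $p$-values of the neighbors of $i$. Direct differentiation shows that $(\log h)'\in[3/8,5/8]$ and that $x\mapsto\log h(x^2)$ is convex. The bounds on $(\log h)'$ give
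$$\frac{\varphi(U_j-t)}{\mu}\le Cw_je^{-|U_j-t|/4},\qquad\frac1\mu\le Cw_je^{|U_j-t|}. \tag{6.2}$$

Also $\mathbb Eh(\min(\chi^2_d,4L))\le CL$ and $G(4L)=p^{-2+o(1)}$. Let $x_j$ be any centered Gaussian vectors with covariance matrices at most $I_d$. By the union bound and Markov's inequality, for each $i$,
$$\mathbb P\Big(\max_j\|x_j\|^2\le4L,\ \ \frac1p\sum_{j\sim i}h(\|x_j\|^2)\le p^{-\kappa/2}\Big)\ge1-Cp^{-\kappa/4}. \tag{6.3}$$

We consider two choices of a damping function: (a) $\chi\equiv1$, and (b) $\chi(H)=\{\Lambda/\max(H,\Lambda)\}^2$ for a fixed $\Lambda\ge1$. For $t\in\mathcal T$ put
$$a_j=\frac{\varphi(U_j-t)\chi(H_j)}\mu,\quad M_\chi=\sum_ja_j,\quad y=\frac{M_\chi-\pi_0}{1+M_\chi},\quad Q(t)=\mathbb E\sum_i\sum_{j\sim i}\frac{a_ia_j}{1+M_\chi}.$$
Let $z=|y|$ in case (a) and $z=y_+$ in case (b).

**Lemma 6.3.** *For a fixed odd integer $m\ge\max(3,4/\varepsilon)$, we have $\mathbb Ez^{m+1}\le C\{L^{-2}+Q(t)\}$. Consequently, if $\sum_{t\in\mathcal T}Q(t)\to0$, then $\max_{t\in\mathcal T}z\to0$ in probability.*

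**Proof.** Fix $i$. Let $\tilde W=W+\Gamma_i'(\tilde\zeta_i-\zeta_i)$, where $\tilde\zeta_i$ is standard Gaussian and independent of $W$. Then $\tilde W$ has the law of $W$ and is independent of $\zeta_i$. A tilde marks quantities computed from $\tilde W$. Let
$$E_i=\{U_i\le4L,\ \max_j\tilde U_j\le4L,\ \tilde H_i\le p^{-\kappa/2}\}.$$
By independence, (6.3) and $G(4L)/G_b(t)\le p^{-1+o(1)}$, we have $\sum_i\mathbb E[a_iI(E_i^c)]\le Cp^{-\kappa/4}$.

Put $\gamma=L^{-\varepsilon}$. On $E_i$, every $j\not\sim i$ satisfies $\|\zeta_j-\tilde\zeta_j\|\le4\gamma L^{-1/2}$, so $|U_j-\tilde U_j|\le32\gamma$. It follows that $H_l\ge e^{-C\gamma}(\tilde H_l-\tilde H_i)$ for every $l$, and hence $\chi(H_l)\le e^{C\gamma}\chi(\tilde H_l)$. Thus on $E_i$,
$$M_\chi-\sum_{j\sim i}a_j\le e^{C\gamma}\tilde M_\chi,\qquad\text{so}\qquad y\le\tilde y+C\gamma+\frac{2\sum_{j\sim i}a_j}{1+M_\chi}.$$

Let $F(y)=y^m$ in case (a) and $F(y)=y_+^m$ in case (b). Since $F$ is nondecreasing and $|y|\le1$,
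$$\mathbb E[M_\chi F(y)]\le\sum_i\mathbb E\big[a_i\{F(\tilde y)+C\gamma\tilde z^{m-1}+C\gamma^m\}\big]+CQ(t)+Cp^{-\kappa/4}.$$
In the sum we may replace $a_i$ by $\varphi(U_i-t)/\mu$. This is an identity in case (a), and in case (b) the expression in braces is nonnegative. The new factor has mean $1/p$ and is independent of $\tilde W$. Since $(M_\chi-\pi_0)F(y)\ge z^{m+1}$, we obtain
$$\mathbb Ez^{m+1}\le C\gamma\,\mathbb Ez^{m-1}+C\gamma^m+CQ(t)+Cp^{-\kappa/4}.$$
Young's inequality gives $C\gamma z^{m-1}\le z^{m+1}/2+C'\gamma^{(m+1)/2}$, which proves the first claim. The second follows by summing over $\mathcal T$. ∎

### 6.3 Proof of Lemma 6.1(i)

Define the measure $\nu_i$ by $\nu_i(f)=\mathbb E[h(U_i)I\{U_i\le4L\}f]$. Its total mass is of order $L$. The next lemma shows that each dyadic range of $H_i$ receives only bounded mass.

**Lemma 6.4.** *For all $i$ and all $\lambda\ge p^{-\kappa/4}$, $\nu_i(\lambda<H_i\le2\lambda)\le C$.*

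**Proof.** Write $W=x\Gamma_i'e+W_\perp$, where $x=\|\zeta_i\|$, $e=\zeta_i/x$ and $W_\perp=(I-\Gamma_i'\Gamma_i)W$ are independent. For fixed $e$ and $W_\perp$, each $w_j$ is log-convex in $x$. Hence $f(x)=\log H_i$ is convex.

By (6.3), $f(0)\le-\kappa L/2$ outside an event that depends only on $W_\perp$ and has $\nu_i$-mass $O(Lp^{-\kappa/4})$. Off that event, if $x\le2\sqrt L$ and $f(x)\ge-\kappa L/4$, then
$$f'(x)\ge\frac{f(x)-f(0)}x\ge\frac{\kappa\sqrt L}8 .$$
So the set of $x\le2\sqrt L$ with $\lambda<H_i\le2\lambda$ has length at most $C/\sqrt L$. The density of $x$ multiplied by $h(x^2)$ is at most $C(1+x)\le C\sqrt L$ on this range. ∎

Summing over dyadic ranges gives, for fixed $0<\eta\le1\le\Lambda'$,
$$\begin{gathered}\nu_i(H_iI\{H_i\le\eta\})\le C\eta+o(1),\qquad \nu_i(H_i^{-1}I\{H_i>\Lambda'\})\le C/\Lambda',\\ \nu_i(\eta<H_i\le\Lambda')\le C\{1+\log(\Lambda'/\eta)\}.\end{gathered} \tag{6.4}$$
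We next show that damping discards little.

**Lemma 6.5.** *For each $\eta>0$ there is $\Lambda\ge1$ with $\limsup\mathbb P\big(\sum_iw_iI\{H_i>\Lambda\}>\eta\big)\le\eta$.*

**Proof.** For $l\ge0$ let $m_l=\sum_iw_iI\{2^l<H_i\le2^{l+1}\}$. Put $m=\sum_lm_l$ and $A=\sum_jw_jH_jI\{H_j\le1\}$. The event $\max_jU_j\le4L$ has probability tending to one. Restricted to it, $A$ and every $m_l$ have mean at most $C$, by Lemma 6.4 and (6.4). So for a large constant $B$, with probability at least $1-\eta$,
$$A\le B\qquad\text{and}\qquad m_l\le B(1+l)^2\ \text{ for all }l .$$
Since the neighbor relation is symmetric,
$$2^lm_l\le\sum_iw_iH_iI\{2^l<H_i\le2^{l+1}\}\le\sum_jw_j\min(H_j,m_l)\le A+m\,m_l .$$
Thus $m_l\le2^{1-l}B$ whenever $2^l\ge2m$. Therefore $m\le4B+B\sum_{l:2^l<2m}(1+l)^2$, which bounds $m$ by a constant $B'$ depending only on $B$. If $\Lambda\ge2B'$ is a power of two, the sum in the lemma is at most $4B/\Lambda$. ∎

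By (D2), there is a sequence $\epsilon_p\to0$ such that all but $o(p)$ indices $j$ satisfy
$$\mathrm{Card}\{l:\rho_{jl}\ge r\}\le\epsilon_p\sqrt L .$$
Call these indices *regular*, and put
$$N_i(t)=\frac1\mu\sum_{j\sim i,\ j\text{ regular}}\varphi(U_j-t).$$
The following lemma is the key step. It says that the weight $H_i$ is rarely concentrated on statistics lying within a bounded distance of one threshold.

**Lemma 6.6.** *Fix $0<\eta\le1\le\Lambda'$. There are constants $0<c_*<C_*$ such that, uniformly in $i$, in $t\in\mathcal T$ and in $\zeta_i$ with $U_i\le4L$,*
$$\mathbb P\big(N_i(t)\ge\eta,\ H_i\le\Lambda'\mid\zeta_i\big)\le o(1)\,\mathbb P\big(c_*\le H_i\le C_*\mid\zeta_i\big).$$

We first finish the proof of Lemma 6.1(i). Take $\chi$ as in case (b). By (6.2),
$$0\le M(t)-M_\chi\le C\sum_jw_jI\{H_j>\Lambda\}\quad\text{for all }t\in\mathcal T.$$
By Lemmas 6.3 and 6.5, it suffices to prove $\sum_tQ(t)\to0$ for each fixed $\Lambda$. Splitting according to whether $j$ is regular,
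$$Q(t)\le\sum_i\mathbb E[a_iN_i(t)]+C\sum_{j\text{ not regular}}\mathbb E[a_jH_j]. \tag{6.5}$$
We have $N_i(t)\le CH_i$ and $H\chi(H)\le\Lambda$. So the event $U_i>4L$ in the first sum and the event $U_j>4L$ in the second contribute at most $p^{-1+o(1)}$, even after summing over $t$.

On the complementary events we use (6.2) and $\sum_{t\in\mathcal T}e^{-|U_i-t|/4}\le C$. The second sum in (6.5), summed over $t$, is at most
$$\frac Cp\sum_{j\text{ not regular}}\nu_j(H_j\chi(H_j))+o(1),$$
which tends to zero by (6.4). For the first sum,
$$\begin{aligned}N_i(t)\chi(H_i)\le{}&CH_iI\{H_i\le\eta\}+\eta I\{\eta<H_i\le\Lambda'\}\\&+C\Lambda^2H_i^{-1}I\{H_i>\Lambda'\}+C\Lambda I\{N_i(t)\ge\eta,\ H_i\le\Lambda'\}.\end{aligned}$$
After conditioning on $\zeta_i$, Lemma 6.6 replaces the last indicator by $o(1)I\{c_*\le H_i\le C_*\}$. The resulting bound does not involve $t$, so (6.4) yields
$$\limsup\sum_{t\in\mathcal T}Q(t)\le C\eta\{1+\log(\Lambda'/\eta)\}+C\Lambda^2/\Lambda'.$$
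Let $\eta\to0$ and then $\Lambda'\to\infty$. This proves Lemma 6.1(i). ∎

**Proof of Lemma 6.6.** We condition on $\zeta_i$ throughout, so the remaining randomness is $W_\perp$. Unless otherwise indicated, sums run over regular $j\sim i$. Let $\mathcal K$ be the set of values of $W_\perp$ for which $N_i(t)\ge\eta$ and $H_i\le\Lambda'$. If $\mathcal K$ is nonempty, then $\eta\mu\le p^{1-\kappa}$. We may therefore assume $t\ge\kappa L$.

*Step 1: a test function.* By (6.2), we can fix $B_0$ so that, on $\mathcal K$, the terms with $|U_j-t|>B_0$ contribute at most $\eta/2$ to $N_i(t)$. Let $B=B_0+1+B_1$, with $B_1$ chosen below. Take Lipschitz functions $g_1,g_2$ with
$$I\{|x|\le B_0\}\le g_1(x)\le I\{|x|\le B_0+1\},$$
$$e^{x/2}I\{|x|\le B\}\le g_2(x)\le e^{x/2}I\{|x|\le B+1\}.$$
Since $t\ge\kappa L$, for large $p$ we have $g_2(U_j-t)/\mu\le C_0w_j$, where $C_0$ does not depend on $B$. Put $g=g_1-\eta g_2/(4C_0\Lambda')$. Then
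$$\frac1\mu\sum_jg(U_j-t)\ge\eta/4\quad\text{on }\mathcal K. \tag{6.6}$$

Let $x$ be normal with any mean and standard deviation $\sigma\ge B_1$. Let $f(u)$ be its density at $u$ multiplied by $e^{u/2}$, and let $u_0$ maximize $f$ on $[-B_0-1,B_0+1]$. Then
$$\mathbb Eg_1(x)\le(2B_0+2)e^{(B_0+1)/2}f(u_0).$$
The function $f$ is proportional to a normal density with variance $\sigma^2$. So $f\ge e^{-1/2}f(u_0)$ on an interval of length $B_1$ on one side of $u_0$, and $\mathbb Eg_2(x)\ge e^{-1/2}B_1f(u_0)$. Fix $B_1$ large enough that
$$\mathbb Eg(x)\le0\quad\text{for every normal }x\text{ with standard deviation at least }B_1. \tag{6.7}$$

*Step 2: an exchangeable perturbation.* Put $\sigma_0=\sqrt{1-r}/2$, $K=B_1^2/(2\kappa\sigma_0^2)$ and $s=K/L$. Let $W^\circ$ be a new independent standard Gaussian vector, let $W^\circ_\perp=(I-\Gamma_i'\Gamma_i)W^\circ$, and put
$$W^*_\perp=\sqrt{1-s}\,W_\perp+\sqrt s\,W^\circ_\perp .$$
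The pair $(W_\perp,W^*_\perp)$ is exchangeable. A star marks quantities computed from $W_\perp^*$ and the same $\zeta_i$. Thus
$$\zeta_j^*=\bar\zeta_j+\sqrt s\,\Gamma_jW^\circ_\perp,\qquad\bar\zeta_j=\zeta_j-(1-\sqrt{1-s})\Gamma_jW_\perp .$$

Whenever $H_i$ is at most a fixed constant, all $j\sim i$ satisfy $U_j\le3L$ for large $p$. Then $\|\Gamma_jW_\perp\|\le4\sqrt L$ and $\|\bar\zeta_j-\zeta_j\|\le4K/\sqrt L$. Hence
$$|U_j^*-U_j|\le C_K\big(1+\|\Gamma_jW^\circ_\perp\|+\|\Gamma_jW^\circ_\perp\|^2/L\big),$$
and so
$$\mathbb E\big[e^{2|U_j^*-U_j|}\mid W_\perp\big]\le C_1, \tag{6.8}$$
where $C_1$ depends only on $K$ and $d$.

The ratio $H_i^*/H_i$ is the average of $w_j^*/w_j$ over all $j\sim i$, with weights $w_j/H_i$. By Jensen's inequality, $H_i/H_i^*$ is at most the same average of $w_j/w_j^*$. On $\mathcal K$, both ratios therefore have conditional mean at most $C_1$. So both are at most $4C_1$ with conditional probability at least $1/2$.

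On $\mathcal K$ we also have $c\eta\le H_i\le\Lambda'$. Put $c_*=c\eta/(4C_1)$, $C_*=4C_1\Lambda'$ and $\mathcal G=\{c_*\le H_i\le C_*\}$. By exchangeability,
$$\mathbb P(W_\perp\in\mathcal K)\le2\,\mathbb P(W_\perp\in\mathcal K,\ W_\perp^*\in\mathcal G)=2\,\mathbb P(W_\perp\in\mathcal G,\ W^*_\perp\in\mathcal K).$$
In view of (6.6), it remains to show that, uniformly over $W_\perp\in\mathcal G$,
$$\mathbb P\Big(\frac1\mu\sum_jg(U_j^*-t)\ge\frac\eta4\ \Big|\ W_\perp\Big)\to0. \tag{6.9}$$

*Step 3: linearization.* Fix $W_\perp\in\mathcal G$ and a constant $B_2>B+1$. Let $J$ be the set of regular $j\sim i$ with $|U_j-t|\le B_2$. By the second inequality in (6.2), $|J|/\mu\le C_2:=Ce^{B_2}$.

Since $g$ is bounded and has compact support, (6.8) gives $\mathbb E|g(U_j^*-t)|\le Ce^{-2|U_j-t|}$. By (6.2) again, the indices outside $J$ contribute at most $Ce^{-B_2}$ in absolute mean to the normalized sum in (6.9). Here $C$ does not depend on $B_2$.

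For $j\in J$ we have $\kappa L/2\le\|\bar\zeta_j\|^2\le4L$. Define the unit vector $v_j=\Gamma_j'\bar\zeta_j/\|\bar\zeta_j\|$ and the number $\beta_j=2\sqrt s\|\bar\zeta_j\|$, which lies in $[\sqrt{2\kappa K},4\sqrt K]$. Then
$$U_j^*-t=x_j+s\|\Gamma_jW^\circ_\perp\|^2,\qquad x_j=\|\bar\zeta_j\|^2-t+\beta_jv_j'W_\perp^\circ .$$
Replacing $U_j^*-t$ by $x_j$ for all $j\in J$ costs $O(C_2/L)$ in absolute mean.

*Step 4: removing finitely many directions.* The matrix $S=\mu^{-1}\sum_{j\in J}v_jv_j'$ has trace at most $C_2$. Fix $\lambda>0$. Let $F$ be the span of the rows of $\Gamma_i$ and the eigenvectors of $S$ with eigenvalue above $\lambda$. Then $\dim F\le d+C_2/\lambda$.

Let $\Pi$ be the projection onto $F^\perp$, and condition on the component of $W^\circ$ in $F$. The $x_j$ are then jointly normal with covariances $\beta_j\beta_lv_j'\Pi v_l$. Gaussian interpolation gives $|\mathrm{Cov}(g(x_j),g(x_l))|\le\mathrm{Lip}(g)^2|\mathrm{Cov}(x_j,x_l)|$. Since $\|\Pi S\Pi\|\le\lambda$, the Cauchy–Schwarz inequality yields
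$$\mathrm{Var}\Big(\frac1\mu\sum_{j\in J}g(x_j)\Big)\le\frac C{\mu^2}\sum_{j,l\in J}|v_j'\Pi v_l|\le CC_2\|\Pi S\Pi\|_{\rm F}\le CC_2\sqrt{\lambda C_2}.$$

If $\|\Pi v_j\|\ge\sigma_0$, then $x_j$ has conditional standard deviation at least $B_1$. By (6.7), $g(x_j)$ has nonpositive conditional mean.

To count the other indices, cover the unit ball of $F$ by at most $(3/\sigma_0)^{\dim F}$ balls of radius $\sigma_0$. If two of the remaining vectors $v_j,v_l$ project into the same ball, then $\|v_j-v_l\|^2\le8\sigma_0^2$. This gives
$$\rho_{jl}\ge v_j'v_l\ge1-4\sigma_0^2=r .$$
By regularity, each ball receives at most $\epsilon_p\sqrt L=o(\mu)$ indices. The conditional mean of $\mu^{-1}\sum_{j\in J}g(x_j)$ is therefore at most $o(1)$.

By the Markov and Chebyshev inequalities, the probability in (6.9) is at most
$$Ce^{-B_2}+CC_2\sqrt{\lambda C_2}+o(1),$$
uniformly in $i$, $t$, $\zeta_i$ and $W_\perp\in\mathcal G$. Let $p\to\infty$, then $\lambda\to0$, and then $B_2\to\infty$. ∎

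### 6.4 Proof of Lemma 6.1(ii)

We use Gaussian hypercontractivity (Nelson, 1973). If $x,x^*$ are jointly Gaussian standard vectors whose cross-covariance matrix has norm at most $\rho$, then for $a>0$,
$$\|\mathbb E[f(x)\mid x^*]\|_{1+a}\le\|f(x)\|_{1+\rho^2a}. \tag{6.10}$$
Taking $a=1/\rho$ and applying Hölder's inequality gives $\mathbb Ef(x)f(x^*)\le\|f(x)\|_{1+\rho}^2$.

If $r=0$ in (D3), replace $(r,\delta)$ by $(\delta/2,\delta/2)$. We may thus assume $r>0$ and, after decreasing $\delta$, that $\tau r+\delta<1$. Put $\kappa=\delta/2$. After deleting $O(p^{1-\kappa})$ indices, every $i$ satisfies
$$\mathrm{Card}\{j:j\sim i\}\le p^{1-\tau r-\kappa},\qquad\sum_{j\ne i:\,\rho_{ij}>r}p^{\frac{2\tau\rho_{ij}}{1+\rho_{ij}}}\le p^{1-\kappa}. \tag{6.11}$$

Take $\chi\equiv1$, fix $t\in\mathcal T$, and write $\varphi_i=\varphi(U_i-t)$. Define a matrix $\omega$ by $\omega_{ii}=0$ and
$$\omega_{ij}=\frac1{G_b(t)}\,\mathbb E\frac{\varphi_i\varphi_j}{\mu+\sum_l\varphi_l},\qquad i\ne j .$$
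It is symmetric, has nonnegative entries, and has row sums at most one. Moreover $Q(t)\le\mu^{-1}+p^{-1}\sum_i\sum_{j\sim i}\omega_{ij}$, and $\sum_{t\in\mathcal T}\mu(t)^{-1}=O(L^{-1/2})$. By Lemma 6.3, it suffices to prove
$$\frac1p\sum_i\sum_{j\sim i}\omega_{ij}\le CL^{-2}. \tag{6.12}$$
We first bound $\omega$ on small sets. Put $\ell=p^{1-\tau r-\kappa/2}$.

**Lemma 6.7.** *There is $c>0$ such that $\sum_{i,j\in S}\omega_{ij}\le p^{-c}|S|$ whenever $|S|\le2\ell$.*

**Proof.** Uniformly on $\mathcal T$ we have $G_b(t)=e^{-t/2}p^{o(1)}$. If $t\le\kappa L/2$, the claim follows from $\omega_{ij}\le1/\mu\le p^{-1+\kappa/4+o(1)}$.

Suppose $t>\kappa L/2$, and put $\eta=\kappa^2/128$. By (6.2), the terms in which $U_i$ or $U_j$ is below $(1-\eta)t$ contribute at most $C|S|Le^{-\eta t/4}$. Let $N$ be the number of $i\in S$ with $U_i\ge(1-\eta)t$, and let
$$\psi(k)=\frac{k(k-1)}{\mu+k}.$$
The remaining terms contribute at most
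$$\frac{\mathbb E\min\{N,N(N-1)/\mu\}}{G_b(t)}\le\frac{3\,\mathbb E\psi(N)}{G_b(t)}.$$
On the nonnegative integers, $\psi$ is nondecreasing and its second differences lie in $[0,4/\mu]$.

Choose a fixed finite set $\mathcal E$ of unit vectors in $\mathbb R^d$ such that $\max_{e\in\mathcal E}e'x\ge\sqrt{1-\eta}\,\|x\|$ for all $x$. Draw $e_i$ independently and uniformly from $\mathcal E$. Put $u=(1-\eta)\sqrt t$ and $N_1=\sum_{i\in S}I\{e_i'\zeta_i\ge u\}$. Given $W$, the count $N_1$ stochastically dominates a binomial variable with parameters $N$ and $1/|\mathcal E|$. Hence $\mathbb E\psi(N)\le|\mathcal E|^2\mathbb E\psi(N_1)$. We now fix the $e_i$. The correlations of the scalars $e_i'\zeta_i$ are at most $\rho_{ij}$.

Let $N_0$ be the number of exceedances of $u$ among $|S|$ standard normals with common correlation $r$. Interpolate linearly between the two correlation matrices. By the identity of Plackett (1954), the derivative of the mean of $\psi$ with respect to the $(i,j)$ correlation is the bivariate normal density at $(u,u)$ times a conditional mean of a second difference of $\psi$. At correlation $x$, that density is $e^{-u^2/(1+x)}/(2\pi\sqrt{1-x^2})$. Only correlations that rise above $r$ can increase the mean, so
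$$\mathbb E\psi(N_1)\le\mathbb E\psi(N_0)+\frac C\mu\sum_{i\ne j\in S:\,\rho_{ij}>r}e^{-u^2/(1+\rho_{ij})}.$$
Since $u^2\ge(1-2\eta)t$ and $t\le(2\tau+o(1))L$, (6.11) shows that the last term divided by $G_b(t)$ is at most $|S|p^{-\kappa+4\eta+o(1)}$.

Given the common factor, $N_0$ is binomial with some success probability $P$. With $a=\kappa/4$,
$$\mathbb E\psi(N_0)\le\mathbb E\min\{|S|P,\ |S|^2P^2/\mu\}\le|S|(|S|/\mu)^a\,\mathbb EP^{1+a}.$$
By (6.10) with $\rho=\sqrt r$, we have $\mathbb EP^{1+a}\le\exp\{-\frac{u^2}2\frac{1+a}{1+ra}\}$. Since $(1+a)/(1+ra)\ge1+a-ra-a^2$,
$$\frac{\mathbb E\psi(N_0)}{|S|\,G_b(t)}\le p^{o(1)}\Big(\frac\ell p\Big)^ae^{(ra+a^2)t/2+2\eta t}\le p^{-a\kappa/2+a^2+4\eta+o(1)}=p^{-\kappa^2/32+o(1)}.$$
This proves the lemma. ∎

We return to (6.12). For sets $S,S'$ of size at most $\ell$, Lemma 6.7 and the bound on row sums give
$$\mathbf 1_S'\omega\mathbf 1_{S'}\le\min\{|S|,\ |S'|,\ p^{-c}(|S|+|S'|)\}\le(2p^{-c}|S||S'|)^{1/2}.$$
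If $x\ge0$ has decreasing rearrangement $x_{(k)}$, then
$$\int_0^\infty|\{i:x_i>v\}|^{1/2}\,dv=\sum_kx_{(k)}(\sqrt k-\sqrt{k-1})\le C\sqrt L\,\|x\|.$$
Integrating over level sets therefore gives $y'\omega x\le\lambda\|x\|\|y\|$, with $\lambda=CLp^{-c/2}$, for nonnegative $x,y$ having at most $\ell$ nonzero entries each.

A nonnegative vector with sum at most one has at most $\ell$ entries above $1/\ell$. Its other entries have Euclidean norm at most $\ell^{-1/2}$. Apply this splitting first to such a vector $x$, and then to the image under $\omega$ of its large entries. Since $\|\omega\|\le1$, we obtain
$$\|\omega x\|\le\lambda\|x\|+2\ell^{-1/2}.$$
Fix an even integer $m$ with $\lambda^m\le1/p$. Iterating shows that each row of $\omega^m$ has norm at most $5\ell^{-1/2}$. By (6.11) and the Cauchy–Schwarz inequality,
$$\sum_{j\sim i}(\omega^m)_{ij}\le5p^{-\kappa/4}. \tag{6.13}$$

Let $K_{ij}=(\|\Gamma_i\Gamma_j'\|_{\rm F}^2/d)^m$. This is the Gram matrix of the $m$th tensor powers of $\Gamma_i'\Gamma_i/\sqrt d$. So $K$ is positive semidefinite with unit diagonal, and $(\rho_{ij}^2/d)^m\le K_{ij}\le\rho_{ij}^{2m}$. Jensen's inequality in an eigenbasis of $\omega$, followed by (6.13), gives
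$$\Big\{\frac1p\mathrm{tr}(\omega K)\Big\}^m\le\frac1p\mathrm{tr}(\omega^mK)\le5p^{-\kappa/4}+L^{-2m}.$$
Thus the pairs with $\rho_{ij}\ge\kappa/4$ contribute at most $CL^{-2}$ to (6.12).

If $\rho_{ij}<\kappa/4$, hypercontractivity gives $\mathbb E\varphi_i\varphi_j\le G_b(t)^{2-\kappa/2}$. Since $G_b(t)\ge1/p$, it follows that $\omega_{ij}\le p^{-1+\kappa/2}$. By (6.11), these pairs contribute at most $p^{-\kappa/2}$. This proves (6.12). ∎

### 6.5 Proof of Lemma 6.2

We may assume that $Y$ and $X$ have mean zero. Let $Z_{ki}$ and $\xi_{ki}$ be the copies of $Z_i$ and $\xi_i$ from observation $k$, and let $S_i=n^{-1/2}\sum_k\xi_{ki}$.

Choose $c_0>0$ so small that $B=n^{1/2-c_0}$ satisfies $n^{\beta+1}B^{-q}\to0$. With probability tending to one, all $\|\xi_{ki}\|$ and $|X_{ki}|$ are at most $B$. Let $\hat\xi_{ki}$ be $\xi_{ki}I\{\|\xi_{ki}\|\le B\}$ minus its mean, and let $\hat S_i=n^{-1/2}\sum_k\hat\xi_{ki}$. The centering changes the normalized sums by $O(\sqrt nB^{1-q})=O(n^{-c})$. All covariances and cross-covariances change by $O(B^{1-q/2})=O(n^{-c})$.

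Products of two truncated coordinates are bounded by $B^2$ and have variance $O(B^2)$. Since $L\le\beta\log n$, Bernstein's inequality and a union bound give, uniformly in $i\le p$,
$$\|S_i\|+\sqrt n|\bar X_i|=O_P(\sqrt L),\qquad\frac1n\sum_k\xi_{ki}\xi_{ki}'=I_d+O_P(n^{-c}),\qquad\frac1n\sum_kX_{ki}^2=O_P(1).$$
Also $\|\bar Y\|=O_P(n^{-1/2})$ and $n^{-1}\sum_k\|Y_k\|^2=O_P(1)$. Hence $n^{-1}\sum_k\|\hat Z_{ki}-Z_{ki}\|^2=O_P(L/n)$. Using $\hat\sigma_i=n^{-1}\sum_kZ_{ki}-\bar Y\bar X_i$, we obtain, uniformly in $i$,
$$\hat\Sigma_i=\Sigma_i+O_P(n^{-c}),\qquad\sqrt n\,\Sigma_i^{-1/2}(\hat\sigma_i-\sigma_i)=S_i+O_P(n^{-c}). \tag{6.14}$$

For (ii), (6.14) shows that, with probability tending to one, every signal counted in (3.1) with $\|S_i\|\le L^{1/4}$ has $T_i\ge t_*$. Since $\mathbb E\|S_i\|^2=d$, these make up a fraction $1-o_P(1)$ of the counted signals.

For (i), (6.14) gives $\max_{i\in\mathcal H_0}|T_i-\|\hat S_i\|^2|=o_P(1)$. As $\log\varphi$ is Lipschitz, it suffices to treat $\|\hat S_i\|^2$. Fix $\eta\in(0,1/2)$. Take a smooth $g:\mathbb R\to[0,1]$ that equals one within distance $\eta$ of $J$ and vanishes beyond distance $2\eta$, with derivative bounds depending only on $\eta$. For $x=(x_i)_{i\in\mathcal H_0}$ put
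$$M_k(x)=\mu_k^{-1}\sum_i\varphi(\|x_i\|^2-t_k),\qquad\Psi(x)=\prod_kg(M_k(x)).$$

Each summand of $M_k$ is constant for $\|x_i\|^2\ge3L$. Its derivatives of order $m\le3$ are therefore at most $CL^{m/2}$ times its value. Its value changes by a bounded factor under shifts $y$ with $\|y\|_\infty\le L^{-1/2}$. Derivatives of $\Psi$ vanish unless all $M_k\le2$, and there are $O(L)$ factors. The product rule thus gives, for $m=2,3$ and all $x$,
$$\sum_{l_1,\dots,l_m}\ \sup_{\|y\|_\infty\le L^{-1/2}}|\partial_{l_1}\cdots\partial_{l_m}\Psi(x+y)|\le CL^5, \tag{6.15}$$
where the indices run over scalar coordinates.

Replace the $n$ summands $n^{-1/2}(\hat\xi_{ki})_i$ one at a time by independent copies of $n^{-1/2}(\zeta_i)_i$, and expand $\Psi$ to second order. In each step the first-order terms have mean zero. The second-order terms differ in mean by at most $CL^5n^{-1-c}$.

The truncated summand has sup norm at most $2n^{-c_0}\le L^{-1/2}$. By (6.15) and Hölder's inequality, its remainder has absolute mean at most
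$$CL^5n^{-3/2}\max_i\mathbb E\|\hat\xi_{1i}\|^3\le CL^5n^{-1-c_0}.$$
The Gaussian remainder has absolute mean at most $CL^5n^{-3/2}\mathbb E\max_i\|\zeta_i\|^3\le CL^7n^{-3/2}$.

Summing over the $n$ steps gives $\mathbb E\Psi(\hat S)-\mathbb E\Psi(\zeta)\to0$. By hypothesis $\mathbb E\Psi(\zeta)\to1$. Since $\eta$ is arbitrary, (i) follows. ∎

### 6.6 Proof of Theorem 3.3

Let $Y\sim N(0,I_d)$. Take $s$ signals $X_i=Y_1+e_i$, with independent standard normal $e_i$. Let the null phenotypes be jointly Gaussian, standardized, and independent of $Y$ and the $e_i$.

For fixed $p$ and $n\to\infty$, the signal statistics tend to infinity and the null statistics converge jointly in law to $(U_i)$. We take $n\ge p$ growing sufficiently fast. Then (C0) holds, and all signals exceed $a_p$ with probability tending to one. Probabilities concerning $V$ at the deterministic thresholds below may be computed from the $U_i$, up to $o(1)$.

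For (i) and (ii), let $s=\lceil pG(b_p)/\alpha\rceil\asymp\sqrt L$, and define $t_0$ by $pG(t_0)=\alpha s$. Then $t_0\le b_p$ and $t_0\sim2L$. With probability tending to one, $\hat t\le t_0$ and
$$\mathrm{FDP}\ge\frac{V(t_0)}{s+V(t_0)}.$$
It suffices to show that $\liminf\mathbb P(V(t_0)\ge As)>0$ for every $A$.

(i) Let the nulls form independent blocks of $s$ identical variables, with one smaller block if necessary. The number of full blocks exceeding $t_0$ converges in law to a Poisson variable with mean $\alpha$, which proves the claim.

(ii) Let all null correlations equal $1/L$. Then $\zeta_i=L^{-1/2}W_0+(1-1/L)^{1/2}W_i$, with independent standard Gaussian vectors $W_0,W_i$. Condition on $W_0$ with $\|W_0\|\ge a$. With a probability depending only on $d$, the angle between $W_i$ and $W_0$ is at most $\pi/3$. This event is independent of $\|W_i\|$, and on it
$$\|\zeta_i\|\ge\frac a{2\sqrt L}+(1-1/L)^{1/2}\|W_i\|.$$
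So $V(t_0)$ is conditionally binomial with mean at least
$$cp\,G\big(t_0-\sqrt2a+2+o(1)\big)\ge c'e^{a/\sqrt2}s,$$
where $c'$ does not depend on $a$. Take $a$ large and apply Chebyshev's inequality.

(iii) Let $s=\lceil\max(p^\theta,L)\rceil$, so that (3.1) holds. Let the nulls form independent blocks of size $\lceil p^{1-\kappa}\rceil$, the last possibly smaller, with correlation $r$ inside each block. Then $\zeta_i=\sqrt rF_{k(i)}+\sqrt{1-r}\,W_i$, with $O(p^\kappa)$ standard Gaussian block factors $F_k$.

Theorem 3.1 applies. So with probability tending to one, the set in (2.1) is nonempty and
$$pG(\hat t)=\alpha R(\hat t)=\frac{\alpha s}{1-\mathrm{FDP}}\le Cs .$$
Define $t_1$ by $pG(t_1)=Cs$. Then $t_1\sim2\tau L$, and $\mathrm{FDP}\le V(t_1)/s$ on this event.

Fix $\kappa'\in(\kappa,\tau r)$. The event $E=\{\max_k\|F_k\|^2\le2\kappa'L\}$ has probability tending to one. Given $\zeta_i$, the factor $F_{k(i)}$ is $N(\sqrt r\zeta_i,(1-r)I_d)$. Since $\sqrt{rt_1}-\sqrt{2\kappa'L}\to\infty$, we have $\mathbb P(E\mid U_i\ge t_1)\to0$ uniformly in $i$. Hence $\mathbb E[V(t_1)I(E)]=o(s)$, and $\mathrm{FDP}\to0$ in probability. ∎
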